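\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Nested inverses and outliers]{How many nested inverses does it take to detect an outlier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong convergence of a tuple of matrices implies convergence in trace for every non-commutative rational expression that is defined at the limit. Under convergence in distribution, one inverse can already destroy this. We study the notions in between, namely convergence in trace of the expressions with at most $k$ nested inverses.

For almost every realization of two or more independent GUE matrices and every $k$, we find a bounded Hermitian perturbation of rank one, depending on the realization, which preserves this convergence but changes the limiting trace of an expression with $k+1$ nested inverses. Using non-Hermitian perturbations, we determine exactly which rational functions without adjoints are forced by such convergence to converge in $*$-moments. Outliers that are added as diagonal blocks of size at most $N$ behave differently. For them, $N$ nested inverses control all rational expressions, and in general $N-1$ do not.
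\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{Voi91} showed that independent GUE matrices converge in distribution to free semicircular elements: the normalized traces of all polynomials converge. Haagerup and Thorbj{\o}rnsen \cite{HT05} proved that almost surely the norms converge as well, a property known as strong convergence. Yin \cite{Yin17} then showed that strong convergence passes from polynomials to every rational expression which is defined at the limit. Such an expression is eventually defined at the matrices, and both its trace and its norm converge.

Yin's proof is an induction on the \emph{height} of an expression, that is, on the number of nested inverses. His paper ends with an example in which the first step of this induction fails when only convergence in distribution is assumed. If $X^{(n)}$ converges strongly to an invertible element $x$, then adding one diagonal entry $1/(n+1)$ moves the limiting trace of the inverse to $1+\tau(x^{-1})$. Later, Collins, Mai, Miyagawa, Parraud and Yin \cite{CMMPY} proved weak convergence of the eigenvalue distributions of self-adjoint rational expressions without assuming strong convergence. This gives no control on traces, since a few eigenvalues may escape to infinity.

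We ask about the other steps of the induction. If the traces survive one inversion, or $k$ of them, do they survive the next one?

Throughout, $x=(x_1,\dots,x_m)$ generates a unital $\mathrm{C}^*$-algebra $\mathcal{A}$ with a faithful trace $\tau$, and $\tr$ is the normalized trace on matrices. Let $\mathfrak{R}_k$ be the set of rational expressions of height at most $k$ in the variables and their adjoints, and let $\mathfrak{R}_\infty$ be the union of these sets. We write $r(Y)$ for $r(Y,Y^*)$.

\begin{defn}
Let $0\leqslant k\leqslant\infty$. A norm bounded sequence $Y^{(n)}$ of $m$-tuples of matrices \emph{converges to $x$ at height $k$} if every $r\in\mathfrak{R}_k$ which is defined at $x$ is eventually defined at $Y^{(n)}$, and
\[
\lim_{n\to\infty}\tr\big(r(Y^{(n)})\big)=\tau(r(x)).
\]
\end{defn}

Height $0$ is convergence in distribution, and strong convergence implies height $\infty$. For one Hermitian matrix, height $1$ already implies height $\infty$, because rational functions of one variable are quotients of polynomials.

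Let $\mathscr{R}$ be the free field in $m$ variables. We say that a self-adjoint tuple $x$ \emph{generates the free field} if evaluation at $x$ extends to an embedding of $\mathscr{R}$ into the operators affiliated with the von Neumann algebra of $(\mathcal{A},\tau)$. By a theorem of Mai, Speicher and Yin \cite{MSY23}, free semicircular elements have this property. Our first result reproduces Yin's anomaly at any prescribed height, and at no lower one.

\begin{thm}\label{thm:strict}
Let $m\geqslant2$, and let $X^{(n)}$ be tuples of Hermitian $n\times n$ matrices converging strongly to a tuple $x$ which generates the free field. For every finite $k\geqslant0$ there are an expression $q\in\mathfrak{R}_k$ with $q(x)$ positive and invertible, and a bounded sequence of Hermitian matrices $K^{(n)}$ of rank at most one, such that
\[
Y^{(n)}=(X_1^{(n)}+K^{(n)},X_2^{(n)},\dots,X_m^{(n)})
\]
converges to $x$ at height $k$, the matrix $q(Y^{(n)})$ is eventually invertible, and
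\[
\lim_{n\to\infty}\tr\big(q(Y^{(n)})^{-1}\big)=1+\tau\big(q(x)^{-1}\big).
\]
\end{thm}

If non-Hermitian perturbations are allowed, we can decide for each rational function whether convergence at height $k$ controls it. It does so only for the obvious reason.

\begin{thm}\label{thm:criterion}
Let $X^{(n)}$, $x$ and $k$ be as in Theorem \ref{thm:strict}. Let $r\in\mathscr{R}$ be a rational function without adjoints which has $x$ in its domain.
\begin{enumerate}
\item If $r$ has an expression of height at most $k$ which is defined at $x$, then $r(Y^{(n)})$ converges to $r(x)$ in $*$-moments whenever $Y^{(n)}$ converges to $x$ at height $k$.
\item Otherwise, a bounded perturbation of rank at most one of a single component of $X^{(n)}$ gives tuples $Y^{(n)}$ which converge to $x$ at height $k$, eventually lie in the domain of $r$, and satisfy $\tr\big(r(Y^{(n)})^*r(Y^{(n)})\big)\to\infty$.
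\end{enumerate}
\end{thm}

\begin{cor}\label{cor:gue}
Let $m\geqslant2$. For almost every realization of $m$ independent GUE matrices, each of the implications
\[
\text{strong}\Rightarrow\text{height }\infty\Rightarrow\cdots\Rightarrow\text{height }2\Rightarrow\text{height }1\Rightarrow\text{height }0
\]
is strict already among the bounded Hermitian rank one perturbations of the first matrix. The perturbations may depend on the realization.
\end{cor}

An outlier added as a diagonal entry, as in Yin's example, cannot produce this behaviour. For outliers of that kind the required height is bounded by the size of the blocks.

\begin{thm}\label{thm:blocks}
Let $N\geqslant1$, and let $X^{(n)}$ be tuples of $n\times n$ matrices converging strongly to an arbitrary $x$. Let $Y^{(n)}=y^{(n)}\oplus X^{(n)}$, where $y^{(n)}$ has size $o(n)$ and is a direct sum of tuples of size at most $N$. If $Y^{(n)}$ converges to $x$ at height $N$, then it converges at height $\infty$.

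For every $N$ there is an example of this form, with one block of size $N$, with $X^{(n)}=0$ and with $m=(N!)^2$, which converges at height $N-1$ but not at height $N$.
\end{thm}

The idea behind the first two theorems is as follows. Adding $ee^*$ to a matrix creates a singularity of a given expression exactly when a certain polynomial in the functional $a\mapsto\langle ae,e\rangle$ vanishes. Such perturbation determinants are the standard tool for outliers; see Benaych-Georges and Nadakuditi \cite{BN11} and, for polynomials in several matrices, Belinschi, Bercovici and Capitaine \cite{BBC21}. For an expression of height $k$, the determinant involves only the values of the functional on elements of height at most $k$. So we can move $e$ along the singular set of a function of greater height, and thereby leave the singular sets of all expressions of height $k$. There are uncountably many of these, but one sufficiently slow motion avoids them all. That the heights in $\mathscr{R}$ are unbounded is due to Reutenauer \cite{Reu96} and to Herbera and S\'anchez \cite{HS15}.

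Section 2 contains the algebraic preparation. Theorems \ref{thm:strict} and \ref{thm:criterion} are proved in Section 3, and Theorem \ref{thm:blocks} in Section 4.

\section{Rational expressions and their heights}

A \emph{pencil} is a square matrix whose entries are affine in the variables and their adjoints. Matrix algebras and $\mathcal{A}$ are stably finite. Hence a block triangular matrix over them is invertible if and only if its diagonal blocks are. We use the following standard form of linearization, see \cite{HMS18,HW15}.

\begin{lem}\label{lem:lin}
For every expression $r$ there are a pencil $P_r$, a scalar row $u$ and a scalar column $v$ with the following property in each stably finite algebra. The expression $r$ is defined if and only if $P_r$ is invertible. In this case $r=uP_r^{-1}v$, and the entries of $P_r^{-1}$ are polynomials in the variables, their adjoints and the inverses occurring in $r$.
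\end{lem}

\begin{proof}
For an affine expression $a$, a sum $r_1+r_2$, a product $r_1r_2$ and an inverse $r_1^{-1}$, take respectively
\[
\begin{pmatrix}1&-a\\0&1\end{pmatrix},\qquad P_{r_1}\oplus P_{r_2},\qquad
\begin{pmatrix}P_{r_1}&-v_1u_2\\0&P_{r_2}\end{pmatrix},\qquad
P_{r_1}\oplus\begin{pmatrix}P_{r_1}&v_1\\u_1&0\end{pmatrix}.
\]
The claims follow by induction from the Schur complement formula.
\end{proof}

Conversely, let $P$ be any pencil. Gaussian elimination applied to $P^*P$ turns the entries of $(P^*P)^{-1}P^*$ into expressions. At a tuple of matrices or of elements of $\mathcal{A}$, these are defined exactly when $P$ is invertible, and then they give $P^{-1}$ (compare \cite{Vol21}). Therefore Yin's theorem applies to the entries of $P^{-1}$ whenever $P(x)$ is invertible.

Let $\mathscr{R}_k\subseteq\mathscr{R}$ be the algebra of functions having an expression of height at most $k$. Reutenauer \cite[Theorem 2.1]{Reu96} proved that every entry of the inverse of a $d\times d$ matrix of distinct free variables has height exactly $d$. For $m\geqslant2$, consider the self-adjoint polynomials
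\[
z_1=x_1,\qquad z_{i+1}=\sqrt{-1}\,(x_2z_i-z_ix_2).
\]
Herbera and S\'anchez \cite[Proposition 3.4 and Section 4.1]{HS15} showed that the free field on these iterated commutators embeds into $\mathscr{R}$ without changing heights. An invertible affine change of free variables does not change heights either. So their results give the following.

\begin{thm}[Reutenauer; Herbera and S\'anchez]\label{thm:rhs}
Let $H_1,\dots,H_{d^2}$ be a basis of the Hermitian $d\times d$ matrices, let $\varepsilon>0$, and put $B=1-\varepsilon\sum_iH_iz_i$. Then no entry of $B^{-1}$ lies in $\mathscr{R}_{d-1}$.
\end{thm}

For the rest of this section, suppose that $x$ generates the free field, and identify $\mathscr{R}$ with its image. Let
\[
\mathcal{E}_k=\{r(x): r\in\mathfrak{R}_k\text{ is defined at }x\}.
\]
This is a $*$-algebra contained in $\mathscr{R}_k\cap\mathcal{A}$. The free difference quotients, given by $\partial_jx_i=\delta_{ij}1\otimes1$, extend to derivations $\partial_j:\mathscr{R}\to\mathscr{R}\otimes\mathscr{R}$, because $\mathscr{R}$ is a universal localization of the free algebra \cite{Coh06}. Induction on expressions, using $\partial_j(a^{-1})=-a^{-1}(\partial_ja)a^{-1}$, gives
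\begin{equation}\label{eq:closed}
\partial_j\mathcal{E}_k\subseteq\mathcal{E}_k\otimes\mathcal{E}_k.
\end{equation}

Let $L=A_0+\sum_jA_jx_j$ be a pencil of size $d$, without adjoints, which is invertible over $\mathscr{R}$. We apply linear functionals on $\mathscr{R}$ entrywise, with no continuity assumed, and put
\[
U=\{\phi(L^{-1}):\phi\text{ arbitrary}\},\qquad
W=\{\psi(L^{-1}):\psi|_{\mathcal{E}_k}=0\}.
\]
Thus $W=0$ if and only if $L^{-1}$ has entries in $\mathcal{E}_k$.

\begin{lem}\label{lem:UW}
For $0\leqslant j\leqslant m$ we have $UA_jU\subseteq U$ and $UA_jW+WA_jU\subseteq W$. If a subspace $V\subseteq\mathbb{C}^d$ is invariant under all the sets $UA_j$, then $V'=\sum_{j\geqslant0}A_jV$ has the same dimension as $V$.
\end{lem}

\begin{proof}
For $j\geqslant1$ we have
\[
(\phi\otimes\psi)(\partial_jL^{-1})=-\phi(L^{-1})A_j\psi(L^{-1}).
\]
By (\ref{eq:closed}), the functional $(\phi\otimes\psi)\circ\partial_j$ vanishes on $\mathcal{E}_k$ as soon as $\phi$ or $\psi$ does. This gives the inclusions for $j\geqslant1$. The identities $L^{-1}L=LL^{-1}=1$ give
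\[
UA_0\subseteq\mathbb{C}1+\sum_{j\geqslant1}UA_j,\qquad A_0U\subseteq\mathbb{C}1+\sum_{j\geqslant1}A_jU,
\]
and the case $j=0$ follows.

If $V$ is invariant, then $UV'\subseteq V$. Hence $L^{-1}$ maps $V'\otimes\mathscr{R}$ into $V\otimes\mathscr{R}$, while $L$ maps $V\otimes\mathscr{R}$ into $V'\otimes\mathscr{R}$. Comparing dimensions over $\mathscr{R}$ finishes the proof.
\end{proof}

Call $L$ \emph{irreducible} if it cannot be made block triangular, with smaller square diagonal blocks, by multiplying it on both sides by invertible scalar matrices. Every $L$ as above can be brought to a block triangular form with irreducible diagonal blocks, and this does not change $\Tr(L^{-1}A_j)\in\mathscr{R}$. The next lemma says that these traces detect the heights of all the entries of $L^{-1}$. The passage from traces to nilpotency in its proof is in the spirit of Klep and Vol\v{c}i\v{c} \cite{KV17}.

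\begin{lem}\label{lem:trace}
Let $j\geqslant1$. If $\Tr(L^{-1}A_j)\in\mathcal{E}_k$, then every irreducible diagonal block of $L$ in which $x_j$ occurs has an inverse with entries in $\mathcal{E}_k$.
\end{lem}

\begin{proof}
The set $WA_j$ is closed under products by Lemma \ref{lem:UW}, and its elements have trace zero by assumption. So they are nilpotent. This property passes to the diagonal blocks. We may therefore assume that $L$ is irreducible, that $A_j\neq0$ and that $WA_j$ consists of nilpotent matrices, and we must show that $W=0$.

By Lemma \ref{lem:UW}, the algebra $\sum_{i\geqslant0}UA_i$ has no non-trivial invariant subspace. It contains $1$, so it is $M_d(\mathbb{C})$ by Burnside's theorem. Suppose that $W\neq0$. The ranges of the $A_i$ span $\mathbb{C}^d$, so the two-sided ideal $\sum_iWA_i$ is non-zero, and thus contains $1$. Then $U\subseteq\sum_iWA_iU\subseteq W$. Hence $WA_j=UA_j$ is a left ideal of $M_d(\mathbb{C})$, and it is non-zero because $L^{-1}A_j\neq0$. Such an ideal contains a non-zero idempotent, which is a contradiction.
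\end{proof}

We also need the minimal representations of Cohn and Reutenauer \cite{CR99}, in a form that keeps track of the point $x$.

\begin{lem}\label{lem:min}
Let $0\neq r\in\mathscr{R}$ have $x$ in its domain. Then $r=uL^{-1}v$, where $L$ has no adjoints, $L(x)$ is invertible over $\mathcal{A}$, and each of $uL^{-1}$ and $L^{-1}v$ has linearly independent entries.
\end{lem}

\begin{proof}
Representations with $L(x)$ invertible exist by Lemma \ref{lem:lin}. Take one of least size. If the entries of $L^{-1}v$ were dependent, then $V=Uv$ would be a proper subspace, invariant under all $UA_j$. Since $L^{-1}v\in V\otimes\mathscr{R}$, we would have $v\in V'$. By Lemma \ref{lem:UW}, the restriction $L:V\to V'$ would be a diagonal block of $L$, invertible at $x$, giving a smaller representation. For $uL^{-1}$, take adjoints.
\end{proof}

\section{Convergence of the trace under perturbations of rank one}

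Let $X^{(n)}$ be tuples of $n\times n$ matrices converging strongly to $x$. For $e=(e_1,\dots,e_\ell)\in\mathcal{A}^\ell$, define
\[
\Phi_e:\mathcal{A}\to M_\ell(\mathbb{C}),\qquad \Phi_e(a)=\big(\tau(e_\alpha^*ae_\beta)\big)_{\alpha,\beta}.
\]
A \emph{lift} of $e$ is a sequence of $n\times\ell$ matrices $E^{(n)}$ such that
\begin{equation}\label{eq:lift}
E^{(n)*}p(X^{(n)})E^{(n)}\longrightarrow\Phi_e(p(x))
\end{equation}
for all polynomials $p$.

Lifts exist. For a uniformly random unit vector $\Omega$, the variable $\langle p(X^{(n)})\Omega,\Omega\rangle$ has mean $\tr p(X^{(n)})$ and variance $O(1/n)$. So there are unit vectors $\Omega_n$ for which it tends to $\tau(p(x))$ for all monomials $p$. Now take the columns $p_{\alpha,n}(X^{(n)})\Omega_n$, where the polynomials $p_{\alpha,n}(x)$ approach $e_\alpha$ and change slowly enough with $n$.

By Yin's theorem, $\|(r-p)(X^{(n)})\|\to\|(r-p)(x)\|$ for every expression $r$ defined at $x$. Approximating $r(x)$ by polynomials, we see that (\ref{eq:lift}) holds for such expressions too.

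Fix an index $j$ and a matrix $T\in M_\ell(\mathbb{C})$. Given a lift, let $Y^{(n)}$ be the tuple obtained by replacing $X_j^{(n)}$ with $X_j^{(n)}+E^{(n)}TE^{(n)*}$. Let $P$ be a pencil with $P(x)$ invertible, in which $x_j$ and $x_j^*$ have the coefficients $P_j$ and $P_j'$. For large $n$ put
\[
C=P_j\otimes T+P_j'\otimes T^*,\qquad G=P(X^{(n)})^{-1},\qquad \mathbf{E}=1\otimes E^{(n)}.
\]
Then $P(Y^{(n)})=G^{-1}+\mathbf{E}C\mathbf{E}^*$, and so
\[
D_P^{(n)}:=\frac{\det P(Y^{(n)})}{\det P(X^{(n)})}=\det(1+C\mathbf{E}^*G\mathbf{E})
\longrightarrow D_P(e):=\det\big(1+C\,\Phi_e(P(x)^{-1})\big).
\]
By the resolvent identity, this convergence is locally uniform in the coefficients of $P$. If $D_P^{(n)}\neq0$, then
\begin{equation}\label{eq:wood}
P(Y^{(n)})^{-1}=G-G\mathbf{E}(1+C\mathbf{E}^*G\mathbf{E})^{-1}C\mathbf{E}^*G.
\end{equation}
The last term has bounded rank, and by Cramer's rule its norm is $O(1/|D_P^{(n)}|)$. Hence, for an expression $r$ defined at $x$, and as long as $E^{(n)}$ stays bounded,
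\begin{equation}\label{eq:err}
\tr r(Y^{(n)})-\tr r(X^{(n)})=O\Big(\frac{1}{n\,|D_{P_r}^{(n)}|}\Big).
\end{equation}

We have to keep all of these determinants from becoming too small at once. For this we use the familiar device of coordinates with widely separated orders of magnitude.

\begin{lem}\label{lem:curve}
In a separable real Banach space there are vectors $b_\nu\to0$ and numbers $\eta_\nu>0$ such that every non-zero real analytic germ $f$ at $0$, with complex values, satisfies $|f(b_\nu)|\geqslant\eta_\nu$ for all large $\nu$.
\end{lem}

\begin{proof}
Choose vectors $c_1,c_2,\dots$ of norm at most one with dense span. Given $\nu$, put $t_1=1/\nu$ and $t_{i+1}=\exp(-1/t_i)\leqslant t_i/2$. Let $b_\nu=\sum_it_ic_i$ and $\eta_\nu=t_\nu$.

We claim that every non-zero analytic germ $g$ in $i$ variables satisfies $|g(t_1,\dots,t_i)|\geqslant t_i^M$ for some $M$ and all large $\nu$. Indeed, write
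\[
g=t_i^a\big(g_0(t_1,\dots,t_{i-1})+O(t_i)\big),\qquad g_0\neq0.
\]
For $i=1$ the germ $g_0$ is a constant. For $i>1$, induction bounds $|g_0|$ below by a power of $t_{i-1}$. In both cases $|g_0|/t_i\to\infty$, which proves the claim.

Some homogeneous term of $f$ is non-zero, so $g=f(t_1c_1+\dots+t_ic_i)$ is a non-zero germ for some $i$. For large $\nu$ we get
\[
|f(b_\nu)|\geqslant t_i^M-O(t_{i+1})\geqslant t_{i+1}\geqslant\eta_\nu.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:drift}
Let $\mathcal{H}$ be a germ at $e^0$ of a real analytic submanifold of $\mathcal{A}^\ell$, and choose a lift $E^{(n)}(e)$ of each $e\in\mathcal{H}$. There is a sequence $e^\nu\to e^0$ in $\mathcal{H}$ with the following property. If $\nu(n)\to\infty$ slowly enough, then the tuples $Y^{(n)}$ built from $E^{(n)}(e^{\nu(n)})$ are bounded. Moreover, let $r$ be any expression defined at $x$ such that $D_{P_r}$ is not identically zero on $\mathcal{H}$. Then $r(Y^{(n)})$ is eventually defined, and its trace tends to $\tau(r(x))$.
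\end{lem}

\begin{proof}
Take $e^\nu$ and $\eta_\nu$ from Lemma \ref{lem:curve}, applied in a chart of $\mathcal{H}$. The pencils that are invertible at $x$ form a countable union of open subsets of finite-dimensional spaces. Exhaust them by increasing compact sets $\mathcal{K}_\nu$. Choose $n_\nu$ such that for $n\geqslant n_\nu$ the lift of $e^\nu$ satisfies
\[
\sup_{P\in\mathcal{K}_\nu}|D_P^{(n)}-D_P(e^\nu)|\leqslant\frac{\eta_\nu}2,\qquad
\|E^{(n)}(e^\nu)\|^2\leqslant\|\Phi_{e^\nu}(1)\|+1,\qquad n\eta_\nu\geqslant\nu.
\]
Suppose that $\nu(n)\to\infty$ and that eventually $n\geqslant n_{\nu(n)}$. Then $Y^{(n)}$ is bounded. For each $r$ as in the statement we eventually have $n|D_{P_r}^{(n)}|\geqslant\nu(n)/2$. Now apply Lemma \ref{lem:lin}, the estimate (\ref{eq:err}) and Yin's theorem.
\end{proof}

It remains to find a manifold on which one given pencil is singular, while those of height $k$ are not.

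\begin{lem}\label{lem:germ}
Suppose that $x$ generates the free field. Let $L=A_0+\sum_iA_ix_i$ be invertible at $x$, and let $j\geqslant1$ be such that $\Tr(L^{-1}A_j)\notin\mathcal{E}_k$. Take $\ell=2$ and $T=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Then there is a germ $\mathcal{H}$ as above on which $D_L=0$, while $D_{P_r}$ is not identically zero on $\mathcal{H}$ for any $r\in\mathfrak{R}_k$ defined at $x$.

Suppose in addition that $\theta\mapsto\det(1+\theta A_j\Phi_e(L^{-1}))$ has only real roots for every $e\in\mathcal{A}$. Then the same holds with $\ell=1$ and one of $T=\pm1$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $F\subseteq\mathscr{R}\cap\mathcal{A}$ be a finite-dimensional $*$-closed subspace. Suppose that the components of $e^0$ are left linearly independent over $\mathscr{R}$. We claim that $e\mapsto\Phi_e|_F$ is a submersion at $e^0$ into the real space of $*$-preserving linear maps $F\to M_\ell(\mathbb{C})$.

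Every real functional on this space has the form $\Phi\mapsto\sum\Phi(a_{\alpha\beta})_{\alpha\beta}$ with $a=a^*\in M_\ell(F)$. Viewing $e$ as a column, its value at $\Phi_e$ is $\tau(e^*ae)$. The derivative of this function vanishes at $e^0$ only if $ae^0=0$, and this forces $a=0$. The claim follows.

\emph{Step 2.} Let $F_0$ be spanned by the entries of $L^{-1}$ and their adjoints. On the dual space of $F_0$, consider the polynomial
\[
\Delta(\phi)=\det\big(1+A_j\phi(L^{-1})\big).
\]
Since $T$ has rank one, we have $D_L(e)=\Delta(\phi_e)$, where $\phi_e(a)=\Tr(T\Phi_e(a))$.

The linear part of $\Delta$ is $\phi(\Tr(L^{-1}A_j))$. So there is a linear functional $\psi$ on $\mathscr{R}$, vanishing on $\mathcal{E}_k$, in whose direction $\Delta$ is not constant. As $\mathcal{E}_k$ is $*$-closed, we can take $\psi$ Hermitian. Choose an irreducible factor $\Delta_0$ of $\Delta$ whose derivative $\Delta_0'$ in the direction $\psi$ is not identically zero, and normalize it by $\Delta_0(0)=1$. For reasons of degree, $\Delta_0$ does not divide $\Delta_0'$. We want a point $e^0$ with components independent over $\mathscr{R}$ such that
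\begin{equation}\label{eq:base}
\Delta_0(\phi_{e^0})=0,\qquad\Delta_0'(\phi_{e^0})\neq0.
\end{equation}

First let $\ell=2$. Choose $\phi$ with $\Delta_0(\phi)=0\neq\Delta_0'(\phi)$. The algebra $\mathrm{C}^*(1,x_1)$ contains a non-zero zero divisor, which cannot belong to $\mathscr{R}$. By adding a suitable element of $F_0$ to it, we obtain $f\in\mathcal{A}\setminus\mathscr{R}$ with $\tau(f^*a)=\phi(a)$ for $a\in F_0$. Then $e^0=(1,f)$ is as required.

Now let $\ell=1$, under the additional assumption. By Step 1 at the point $1$, the functionals $\Phi_e|_{F_0}$ cover a non-empty open set of Hermitian functionals. This set is Zariski dense in the dual of $F_0$. Each polynomial $\theta\mapsto\Delta_0(\theta\Phi_e)$ has real roots and constant term $1$. Hence $\Delta_0$ is real on Hermitian functionals. The set $\{\Delta_0=\Delta_0'=0\}$ has codimension at least two, so the cone over it lies in a proper subvariety. Choose $e$ with $\Phi_e|_{F_0}$ outside this cone and with $\Delta_0(\Phi_e)\neq1$. Then $\Delta_0(\theta\Phi_e)$ has a real root $\theta_0\neq0$, and (\ref{eq:base}) holds with $T=\operatorname{sign}\theta_0$ and $e^0=|\theta_0|^{1/2}e$. This element is non-zero, and hence independent over $\mathscr{R}$.

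\emph{Step 3.} By Step 1 and (\ref{eq:base}), the map $e\mapsto\Delta_0(\phi_e)$ is a submersion at $e^0$, into $\mathbb{C}$ if $\ell=2$ and into $\mathbb{R}$ if $\ell=1$. Let $\mathcal{H}$ be the germ of its zero set. Then $D_L=0$ on $\mathcal{H}$.

Let $r\in\mathfrak{R}_k$ be defined at $x$. By Lemma \ref{lem:lin}, the entries of $P_r(x)^{-1}$ and their adjoints span a subspace $F_1$ of $\mathcal{E}_k$. Apply Step 1 to $F=F_0+F_1$. Moving $\Phi$ in a direction $\psi(\cdot)S$, with $S$ a Hermitian matrix, leaves $\Phi|_{F_1}$ unchanged and moves $\Tr(T\Phi(\cdot))$ in the direction $\Tr(TS)\psi$. By (\ref{eq:base}), it follows that
\[
e\longmapsto\big(\Phi_e|_{F_1},\ \Delta_0(\phi_e)\big)
\]
is a submersion at $e^0$. So $\Phi_e|_{F_1}$ covers a non-empty open set when $e$ runs over any neighbourhood of $e^0$ in $\mathcal{H}$. Finally, $D_{P_r}(e)$ is a polynomial in $\Phi_e|_{F_1}$ with constant term $1$. It therefore cannot vanish on this open set.
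\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
For (1), each $*$-moment of $r$ is the trace of an expression in $\mathfrak{R}_k$ which is defined at $x$.

In case (2) we have $r\notin\mathcal{E}_k$. Otherwise we could erase the stars on the variables in an expression from $\mathfrak{R}_k$ with value $r(x)$, and the result would represent $r$, since $x$ generates the free field. Write $r=uL^{-1}v$ as in Lemma \ref{lem:min}. Since $\mathcal{E}_k$ is an algebra containing the polynomials, some irreducible diagonal block of $L$ has an inverse with an entry outside $\mathcal{E}_k$. This block involves some variable $x_j$. By Lemma \ref{lem:trace}, we can apply Lemma \ref{lem:germ} with $\ell=2$ and obtain a germ $\mathcal{H}$.

Fix $e\in\mathcal{H}$ and a lift with columns $\xi_n,\zeta_n$. For $\theta\in\mathbb{C}$, let $Y_\theta$ be obtained by adding $\theta\xi_n\zeta_n^*$ to $X_j^{(n)}$. Let $M_n$ be the matrix with entries $\zeta_n^*(L^{-1})_{ii'}(X^{(n)})\xi_n$. Formula (\ref{eq:wood}) becomes
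\[
r(Y_\theta)=r(X^{(n)})-\theta\,\mathbf{a}_n(1+\theta A_jM_n)^{-1}A_j\mathbf{b}_n,
\]
where $\mathbf{a}_n$ has the columns $(uL^{-1})_i(X^{(n)})\xi_n$ and $\mathbf{b}_n$ has the rows $\zeta_n^*(L^{-1}v)_i(X^{(n)})$.

The matrices $\mathbf{a}_n^*\mathbf{a}_n$ and $\mathbf{b}_n\mathbf{b}_n^*$ converge to the Gram matrices in $L^2(\tau)$ of the families $(uL^{-1})_ie_1$ and $(L^{-1}v)_i^*e_2$. Both $e_1$ and $e_2$ are non-zero because $D_L(e)=0$, and non-zero elements of $\mathscr{R}$ are injective. So both families are linearly independent by Lemma \ref{lem:min}. Thus $\mathbf{a}_n$ is injective and $\mathbf{b}_n$ is surjective for large $n$.

The polynomials $\det(1+\theta A_jM_n)$ converge to a polynomial which equals $1$ at $\theta=0$ and vanishes at $\theta=1$. So they have roots $\theta_n\to1$. As $\theta\to\theta_n$, the matrix
\[
\theta(1+\theta A_jM_n)^{-1}A_jM_n=1-(1+\theta A_jM_n)^{-1}
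\]
is unbounded, and hence so is $r(Y_\theta)$. Choose $\theta_n'\to1$ such that, for large $n$, the matrix $L(Y_{\theta_n'})$ is invertible and $\|r(Y_{\theta_n'})\|\geqslant n$. By the remark after Lemma \ref{lem:lin}, $Y_{\theta_n'}$ lies in the domain of $r$, and $\tr(r^*r)\geqslant n$ at this point.

The columns $\theta_n'\xi_n,\zeta_n$ still form a lift of $e$. Apply Lemma \ref{lem:drift} to these lifts, with $\nu(n)$ so slow that the properties just obtained hold for the lift of $e^{\nu(n)}$ at the index $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
Take $B$ from Theorem \ref{thm:rhs} with $d=k+1$, and with $\varepsilon$ so small that $\varepsilon\sum_i\|H_i\|\|z_i(x)\|<1/2$. Then $B(x)$ is positive and invertible, and so is $B(X^{(n)})$ for large $n$. Let $q$ be the last pivot in the Gaussian elimination of $B$. It belongs to $\mathfrak{R}_k$, and $q(x)$ is positive and invertible. Wherever $q$ is defined, it is invertible exactly when $B$ is, and then $q^{-1}=(B^{-1})_{dd}$.

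Higman's linearization \cite{Coh06} gives a pencil $L$ in $x_1,x_2$, obtained by multiplying $B\oplus1$ on both sides by unitriangular polynomial matrices, such that $B^{-1}$ is the upper left corner of $L^{-1}$. In particular $L(x)$ is invertible, and $\det L=\det B$ at matrix points. For $k=0$ we take $L=B$.

We claim that $\Tr(L^{-1}A_1)\notin\mathcal{E}_k$. For $k=0$ this is clear. Let $k\geqslant1$ and suppose the contrary. By Lemma \ref{lem:trace}, the irreducible blocks of $L$ involving $x_1$ have inverses over $\mathscr{R}_k$. The other blocks involve at most $x_2$, so their inverses are over $\mathscr{R}_1$. Then $L^{-1}$ is over $\mathscr{R}_k$, contrary to Theorem \ref{thm:rhs}.

Let $\xi_n$ be a lift of some $e\in\mathcal{A}$, and let $Y_\theta$ be obtained by adding $\theta T\xi_n\xi_n^*$ to $X_1^{(n)}$, where $T=\pm1$. Each $z_i$ is self-adjoint and linear in $x_1$. So $B(Y_\theta)$ is the positive definite matrix $B(X^{(n)})$ plus $\theta$ times a Hermitian matrix. Consequently $\det B(Y_\theta)$ has only real roots, and
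\begin{equation}\label{eq:pf}
B(Y_\theta)^{-1}=\sum_i\frac{C_i}{1-\lambda_i\theta},\qquad C_i\geqslant0,\quad\lambda_i\in\mathbb{R}.
\end{equation}
By Hurwitz's theorem, the additional assumption of Lemma \ref{lem:germ} holds. From now on $T$ and $\mathcal{H}$ are those given by that lemma for $\ell=1$.

Fix $e\in\mathcal{H}$ with $D_{P_q}(e)\neq0$. Let $\delta>0$ be so small that on $[1-\delta,1+\delta]$ the function $D_{P_q}(\sqrt\theta e)$ has no zero and $D_L(\sqrt\theta e)$ vanishes only at $\theta=1$. For large $n$, the expression $q$ is defined at $Y_\theta$ on this whole interval. Moreover $\det B(Y_\theta)$ has a first root $\theta_*$ there, and $\theta_*>1-\delta$. On $[1-\delta,\theta_*)$ consider the continuous real function
\[
g_n(\theta)=\tr\big(q(Y_\theta)^{-1}\big).
\]
By (\ref{eq:wood}) applied to $L$, we have $g_n(1-\delta)\to\tau(q(x)^{-1})$. On the other hand, $q(Y_{\theta_*})$ is singular. So some term of (\ref{eq:pf}) with a pole at $\theta_*$ has a non-zero $(d,d)$ block, and positivity gives $g_n(\theta)\to+\infty$ as $\theta\uparrow\theta_*$. Thus, for large $n$, the function $g_n$ takes the value $1+\tau(q(x)^{-1})$.

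Letting $\delta\to0$ slowly, we find $\theta_n\to1$ with $g_n(\theta_n)=1+\tau(q(x)^{-1})$ for all large $n$. The vectors $\sqrt{\theta_n}\,\xi_n$ are again a lift of $e$. For the remaining points of $\mathcal{H}$ choose arbitrary lifts, and apply Lemma \ref{lem:drift}. By Lemma \ref{lem:curve}, we have $D_{P_q}(e^\nu)\neq0$ for large $\nu$. So a sufficiently slow $\nu(n)$ gives the required sequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gue}]
By \cite{HT05} and \cite{MSY23}, Theorem \ref{thm:strict} applies almost surely. It remains to separate height $\infty$ from strong convergence. Take $j=\ell=1$ and $T=1$. Let $\mathcal{H}$ be the germ of $\mathbb{R}1$ at a point $t_0$ with $t_0^2>2\|x_1\|$. Each $D_P(t1)$ is a polynomial in $t$ with constant term $1$. So Lemma \ref{lem:drift} gives a sequence converging at height $\infty$, while
\[
\liminf_{n\to\infty}\|Y_1^{(n)}\|\geqslant t_0^2-\|x_1\|>\|x_1\|.\qedhere
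\]
\end{proof}

\section{Convergence of the trace with outliers in small blocks}

We use three classical facts about $N\times N$ matrices.
\begin{itemize}
\item The conjugation invariant polynomial functions of a tuple of matrices are generated by traces of words (Procesi \cite{Pro76}).
\item Generic $N\times N$ matrices lie in a division subalgebra of the matrices over the field of rational functions in their entries (Amitsur, see \cite{Row80}).
\item There is a multilinear polynomial $f$, alternating in its first $N^2$ variables, whose values on $M_N(\mathbb{C})$ are scalar and not all zero (Razmyslov, see \cite[Section 1.4]{Row80}).
\end{itemize}
The polynomial $f$ vanishes on smaller matrices, as one sees by placing them in a corner. Since it is alternating, on $M_N(\mathbb{C})$ it satisfies
\begin{equation}\label{eq:raz}
\sum_{i=1}^{N^2}f(w_1,\dots,ww_i,\dots)=N\Tr(w)\,f(w_1,w_2,\dots).
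\end{equation}

In the next lemma $x$ is arbitrary. The variables and their adjoints are treated as $2m$ independent letters, and a \emph{point} is a $2m$-tuple of complex matrices.

\begin{lem}\label{lem:pi}
Let $P$ be a pencil with $P(x)$ invertible. For every $N\geqslant0$ there is a matrix $Q$ of expressions in $\mathfrak{R}_N$, defined at $x$, such that $P(y)Q(y)=1$ at every point $y$ of size at most $N$ in the domain of $Q$.
\end{lem}

\begin{proof}
For $N=0$ take $Q=0$. Suppose that $Q$ works for $N-1$, and put $R=1-PQ$. Replacing $Q$ by $Q+Q_0R$, with $Q_0$ a matrix of polynomials, replaces $R$ by $(1-PQ_0)R$. So we may assume that $\|R(x)\|$ is as small as we like.

Let $\mathcal{X}$ be the domain of $Q$ in size $N$. If it is empty, there is nothing to prove. Let $z$ be the finite list of the letters and of the inverses occurring in $Q$. Evaluating $z$ identifies $\mathcal{X}$ with a closed, conjugation invariant variety of matrix tuples. Since $\mathrm{GL}_N(\mathbb{C})$ is reductive, the ring $\mathcal{T}$ of invariant regular functions on $\mathcal{X}$ is generated by traces of words in $z$. Let $J\subseteq\mathcal{T}$ be the span of the functions obtained by substituting polynomials in $z$ into $f$. By (\ref{eq:raz}), it is an ideal of $\mathcal{T}$.

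Suppose that $J$ vanishes at $y\in\mathcal{X}$. Then $z(y)$ does not generate $M_N(\mathbb{C})$. By Burnside's theorem it is block triangular in some basis, and the diagonal blocks come from smaller points in the domain of $Q$. Since $R$ vanishes at those points, $R(y)$ is nilpotent. So the non-leading coefficients of the characteristic polynomial of $R$ vanish wherever $J$ does. By the Nullstellensatz and averaging over the unitary group, they lie in the radical of $J$.

Put $\Delta=\det(1-R)$. By the above and the Cayley--Hamilton theorem, for large $M$ we have $(1-\Delta)^M\in J$, and $R^M$ is a polynomial in $R$ with coefficients in $J$. Also, the adjugate of $1-R$ is a polynomial in $R$ with coefficients in $\mathcal{T}$. Let $\gamma=\sum_{0\leqslant i<M}(1-\Delta)^i$. Writing the elements of $J$ as combinations of values of $f$, we obtain a polynomial $g$ and a polynomial matrix $S$, both in $z$, such that on $\mathcal{X}$
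\[
g=1-(1-\Delta)^M=\gamma\Delta,\qquad S=\gamma\operatorname{adj}(1-R)\,R^M.
\]
At smaller points we have $g=1$ and $S=0$.

We still have to make $g$ invertible at $x$. Let $I\subseteq\mathcal{A}$ be the closed ideal formed by the limits of elements $p(x)$, where $p$ is a polynomial identity of $M_N(\mathbb{C})$ in the $2m$ letters. The quotient $\mathcal{A}/I$ satisfies the standard identity of degree $2N$, so its irreducible representations have dimension at most $N$. Each of them gives a point in the domain of $Q$, at which $g$ is $1$ or $1-(1-\Delta)^M$. In the second case $|1-\Delta|\leqslant1/2$, provided that $\|R(x)\|$ was taken small enough in terms of $N$ and the size of $P$. Hence $g(x)-1$ has norm at most $1/2$ in $\mathcal{A}/I$. So $g(x)+p(x)$ is invertible for some identity $p$. Put
\[
\widetilde Q=Q\Big(\sum_{0\leqslant i<M}R^i+S\,(g+p)^{-1}\Big).
\]
Its entries lie in $\mathfrak{R}_N$ and are defined at $x$. At a point of size $N$ in its domain, we have $S(g+p)^{-1}=(1-R)^{-1}R^M$. At a smaller point, we have $R=S=0$. In both cases $P\widetilde Q=1$.
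\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Suppose that $Y^{(n)}$ converges at height $N$. Let $r=uP_r^{-1}v$ be an expression defined at $x$. Take $Q$ from Lemma \ref{lem:pi} for $P_r$, and put $r'=uQv\in\mathfrak{R}_N$. Eventually $Q$ is defined at $Y^{(n)}$, and hence at every block of $y^{(n)}$. Then $r$ is defined at these blocks and agrees there with $r'$. By Yin's theorem, $r$ is also eventually defined at $X^{(n)}$, and
\[
\tr r(Y^{(n)})-\tr r'(Y^{(n)})=(1+o(1))\tr\big((r-r')(X^{(n)})\big)\longrightarrow\tau\big(r(x)-r'(x)\big).
\]
Since $\tr r'(Y^{(n)})\to\tau(r'(x))$, this proves the first part.

For the example, let $d=N!$ and $m=d^2$. Put $H(y)=\sum_iH_i\otimes y_i$, where the $H_i$ form a basis of the Hermitian $d\times d$ matrices. The tuples $Y^{(n)}$ will be Hermitian, so it is enough to consider expressions without adjoints. For $1\leqslant j\leqslant N$, let $\mathcal{V}_j$ be the set of complex tuples $y$ of size $j$ with
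\[
\operatorname{rank}(1-H(y))\leqslant d(j-1).
\]
Equivalently, $1-H(y)=bc$, where $b$ and $c$ are $d\times\rho$ and $\rho\times d$ arrays of $j\times j$ blocks and $\rho=d-d/j$. Taking these blocks to be generic matrices, we obtain a generic point of $\mathcal{V}_j$ whose components lie in a division algebra. Hence an expression which is defined and non-zero at one point of $\mathcal{V}_j$ is defined and invertible at the generic point.

We claim that every expression of height at most $j-1$ which is defined at $0$ is defined at the generic point of $\mathcal{V}_j$. The proof is a specialization argument in the spirit of Bergman \cite{Ber76}. The case $j=1$ is trivial. For $j>1$, let $a^{-1}$ be an inverse occurring in the expression. Then $a$ has height at most $j-2$, and $a(0)\neq0$. By induction, $a$ is defined at some $y\in\mathcal{V}_{j-1}$. So it is defined and non-zero at $y\oplus0$, which belongs to $\mathcal{V}_j$. Hence it is invertible at the generic point, and the claim follows.

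Define a Hermitian tuple $y(b)\in\mathcal{V}_N$ by $1-H(y(b))=bb^*$. The pairs $(b,b^*)$ are Zariski dense among all pairs $(b,c)$. So $\det P_r(y(b))$ is a non-zero polynomial in the real coordinates of $b$, for every $r\in\mathfrak{R}_{N-1}$ defined at $0$. Take $b_\nu$ and $\eta_\nu$ from Lemma \ref{lem:curve}. Let $\nu(n)\to\infty$ so slowly that eventually $\eta_{\nu(n)}\geqslant n^{-1/2}$, and define $y^{(n)}$ by
\[
1-H(y^{(n)})=b_{\nu(n)}b_{\nu(n)}^*+n^{-2}.
\]
For each such $r$ we eventually have $|\det P_r(y^{(n)})|\geqslant n^{-1/2}/2$, and so $\|r(y^{(n)})\|=O(\sqrt n)$. Thus $Y^{(n)}=y^{(n)}\oplus0_n$ converges to $0$ at height $N-1$.

Finally, Gaussian elimination gives an expression, defined at $0$, for the sum of the diagonal entries of $(1-H)^{-1}$. Whenever it is defined at $y^{(n)}$, its unnormalized trace there is at least $n^2$, because $bb^*$ is singular. So $Y^{(n)}$ does not converge at height $\infty$. By the first part, it does not converge at height $N$.
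\end{proof}

We close with two remarks.

First, the proof of Theorem \ref{thm:criterion} uses little about $\mathfrak{R}_k$. It works for any family of expressions defined at $x$ which contains the polynomials and is closed under sums, products, adjoints, passing to subexpressions and erasing the stars on the variables. A function whose value at $x$ is not the value of a member of the family can be made to diverge while the whole family converges. Non-Hermitian perturbations are needed for this statement, since $(1+x_1^2)^{-1}$ converges along every bounded Hermitian sequence that converges in distribution. We do not know the exact criterion when only Hermitian perturbations are allowed.

Secondly, although convergence at height $\infty$ does not exclude outliers, already height $1$ restricts them. Let $p$ be a self-adjoint polynomial and let $Y^{(n)}$ have size $n$. Suppose that the limit points of the eigenvalues of $p(Y^{(n)})$ fill an open interval disjoint from the spectrum of $p(x)$. By Baire's theorem, some $\lambda$ in this interval is within $1/n$ of an eigenvalue of $p(Y^{(n)})$ for infinitely many $n$. For these $n$, the expression $(\lambda-p)^{-2}$ is undefined at $Y^{(n)}$ or has normalized trace at least $n$. So under convergence at height $1$, the limiting outliers of every self-adjoint polynomial form a nowhere dense set. It would be interesting to know which further restrictions come from the greater heights.

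\end{document}
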